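# Federated Learning without Cost Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with error feedback, a client must decide which entries of its update to send at the current cost and which to hold back. The FlexFL controller of Wang, Perazzone, Ji and Chan makes this decision online with a virtual queue. We ask how much a client loses by not knowing the future costs, and show that the loss is a constant factor in two regimes. First, let the costs be arbitrary and the moment bounds on the updates be time-invariant. A one-line change to the FlexFL controller then keeps the mean squared residual within a factor $(2^{1/3}-1)^{-3}$ of the best guarantee available with a perfect forecast and the same budget, up to vanishing terms. No deterministic online controller has a smaller factor, and the original controller can lose a factor proportional to the model dimension. Second, let the updates be arbitrarily bursty. A constant factor in residual plus cost is still achievable if the price per symbol is a stationary process. Its law may be unknown, and no mixing or moment condition is needed. Outside both regimes, the loss can grow polynomially with the horizon.

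## I. Introduction

Federated learning (FL) trains a model on data that stay with the clients. In mobile and edge networks, communication is a major expense of training, and its cost changes from one iteration to the next. FlexFL [1] is designed for this setting. Each client stores the unsent part of its updates in a residual, and a virtual queue determines how much of the residual is worth sending now. The convergence bound of FlexFL grows with the mean squared residual, so the client minimizes this quantity under a time-averaged budget. This is problem P2.2 of [1].

For the computation decisions of FlexFL under i.i.d. costs, Lyapunov optimization [2] shows that online control approaches the offline optimum. Communication is different, because whatever is not sent remains in the residual. A client that foresees an expensive period can empty its residual beforehand. The guarantee in [1] for this decision depends on the queue length and makes no comparison with an optimum. This leads to our question: *How much is a perfect forecast of communication costs worth to a client that uses error feedback?*

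Three difficulties arise. *1)* The residual depends on earlier decisions, both directly and through the model at which gradients are evaluated. *2)* Coordinates grow at different, unknown rates, and they are coupled by packet headers and by the budget. *3)* Partial computation makes the updates bursty, and a burst may arrive just before the cost rises.

We find that a forecast is worth only a constant factor if *either* the updates *or* the prices behave uniformly over time. Our main contributions are the following.

1. We reduce the best worst-case guarantee of a controller with a forecast to an offline scheduling problem, with no loss (Lemma 1).
2. For time-invariant moment bounds and arbitrary costs, we give a virtual-queue controller that attains the factor $\rho:=(2^{1/3}-1)^{-3}\approx 56.9$, or about $7.5$ in root mean square. It needs no gradient statistics and no extra budget (Theorem 1).
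3. We prove that $\rho$ is optimal among deterministic controllers (Theorem 2), and that the original rule can lose a factor $\Omega(d)$ in dimension $d$ (Proposition 1).
4. For arbitrary time-varying moment bounds, we obtain an absolute constant under every stationary price process, for any fixed header length (Theorem 3). Without stationarity, the loss can be $\Omega(\sqrt T)$ over $T$ slots (Proposition 2).

## II. Related Works

Analyses of error feedback usually bound the residual through the contraction factor of a fixed compressor [3], [4]. Sahu et al. [5] proposed minimizing the total squared residual under a budget. They proved that a hard threshold is optimal in a simplified model where the vectors to be compressed do not depend on earlier decisions. FlexFL's rule is such a threshold, set by a queue. We keep the dependence on earlier decisions. Neely's universal scheduling [6] compares drift-plus-penalty control with lookahead policies on arbitrary sample paths. Our treatment of the budget follows that idea, but penalties in [6] do not depend on past actions.

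Triggering a transmission by accumulated error is an established idea, used in TCP acknowledgment [7] and event-based sampling [8]. Padding an order with items that will soon be due is used in online joint replenishment [9]. The competitive guarantees in [7] and [9] assume fixed prices. For information freshness, Mandal et al. [10] study observed adversarial on/off channels. Hsu and Tseng [11] allow adversarial aging and costs for one source. For algorithms that do not see the current cost, their optimal ratio is linear in the range of the costs. Naor and Tsachor [12] obtain a constant ratio for joint replenishment with deadlines and varying opening costs by using predictions of those costs. Our factors require no predictions and do not depend on the cost range.

The constant $1/(2^{1/p}-1)$, and the convexity argument behind it, are familiar from online load balancing in the $\ell_p$ norm [13], [14]. Here the argument must be applied to random residuals with unknown growth, under a budget. Theorem 3 is a prophet inequality. Such inequalities fail in general for dependent variables [15], and for cost minimization they can fail even for i.i.d. variables [16]. To our knowledge, it has not been shown before that stationarity alone suffices for residual control, acknowledgment or joint replenishment.

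## III. Residual Control and the Forecast Benchmark

### A. The Residual of a FlexFL Client

We consider one client over slots $t=1,\dots,T$. In slot $t$ it obtains an update $\mathbf z_t\in\mathbb R^d$ and forms
$$\mathbf b_t=\mathbf e_{t-1}+\mathbf z_t,\qquad \mathbf e_0=\mathbf 0 .$$
It sends the entries of $\mathbf b_t$ indexed by a set $A_t$. The new residual $\mathbf e_t$ is $\mathbf b_t$ with those entries set to zero.

The set $A_t$ must belong to a family $\mathcal A_t\ni\emptyset$ and costs $\varphi_t(A_t)\ge0$, where $\varphi_t(\emptyset)=0$. The pairs $(\mathcal A_t,\varphi_t)$ are exogenous. The main example in [1] is $\varphi_t(A)=\beta_t+\gamma_t|A|$ for $A\neq\emptyset$.

We measure performance by the *energy*
$$\mathcal E:=\sum_{t=1}^T\|\mathbf b_t\|^2 .$$
The client's residual enters the convergence bound [1, Theorem 1] only through the average of $\mathbb E\|\mathbf e_t\|^2$. Since $\|\mathbf e_t\|\le\|\mathbf b_t\|\le\|\mathbf e_{t-1}\|+\|\mathbf z_t\|$, the quantity $\mathbb E\mathcal E/T$ bounds that average. The two differ in root mean square by at most one update.

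Write $\operatorname{rms}(X)=(\mathbb EX^2)^{1/2}$, and let $\mathbb E_t$ condition on the history of the whole system through slot $t$.

**Assumption 1.** There are numbers $m_{t,i},\sigma_{t,i}\ge0$ such that, conditionally on the entire cost sequence,
$$\operatorname{rms}(\mathbb E_{t-1}z_{t,i})\le m_{t,i},\qquad \operatorname{rms}(z_{t,i}-\mathbb E_{t-1}z_{t,i})\le\sigma_{t,i}.$$

We call these numbers the *envelope* and such update streams *admissible*. The envelope is *steady* if it does not depend on $t$. Updates may depend on earlier decisions, so the training loop is covered.

In FlexFL, $\mathbf z_t=-\eta(I_t/q_t)\mathbf g(\mathbf x_{t-1})$, where $\mathbf g$ is the stochastic gradient and $I_t\sim\mathrm{Bernoulli}(q_t)$. Suppose that the $i$-th entry of $\mathbf g$ has mean bounded in magnitude by $G_i$ and variance bounded by $s_i^2$. If $q_t\ge q$, a steady envelope is
$$m_i=\eta G_i,\qquad \sigma_i^2=\eta^2\big(s_i^2+(1-q)G_i^2\big)/q .$$
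If participation is exogenous and we condition on it, we obtain the bursty envelope $(m_{t,i},\sigma_{t,i})=(\eta I_t/q_t)(G_i,s_i)$.

### B. Controllers with a Forecast

Every controller sees the past and current updates. An *online* controller sees the past and current costs. An *informed* controller also knows all future costs and the whole envelope. A *schedule* is a possibly randomized controller that ignores the update values.

Define $R_i(a,a)=0$ and
$$R_i(a,t)=\Big(\sqrt{R_i(a,t-1)}+m_{t,i}\Big)^2+\sigma_{t,i}^2\qquad(t>a). \tag{1}$$
Let $\tau_i(t)$ be the last slot before $t$ in which coordinate $i$ was sent, or $0$ if there is none. A *phase* of $i$ is a maximal interval on which $\tau_i$ is constant. The *nominal energy* of $A=(A_1,\dots,A_T)$ is
$$\mathcal R(A):=\sum_{t,i}R_i(\tau_i(t),t).$$

**Lemma 1.**

(a) Every schedule satisfies $\mathbb E\mathcal E\le\mathbb E\mathcal R(A)$ on every admissible stream.

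(b) For every informed controller, there is an admissible stream on which $\mathcal E=\mathcal R(A)$ almost surely.

(c) If the envelope is steady and the $z_{t,i}\sim\mathcal N(m_i,\sigma_i^2)$ are independent, every informed controller satisfies $\mathbb E\mathcal E\ge c\,\mathbb E\mathcal R(A)$, for an absolute constant $c>0$.

*Proof.* Orthogonality and Minkowski's inequality give
$$\operatorname{rms}(b_{t,i})^2\le\big(\operatorname{rms}(e_{t-1,i})+m_{t,i}\big)^2+\sigma_{t,i}^2. \tag{2}$$
Condition on the schedule and use induction to get (a).

For (b), let $y=e_{t-1,i}+m_{t,i}\operatorname{sgn}(e_{t-1,i})$, with $\operatorname{sgn}0=1$. Choose $z_{t,i}$ so that $b_{t,i}=\pm(y^2+\sigma_{t,i}^2)^{1/2}$, with probabilities that give conditional mean $y$. This stream is admissible, and $b_{t,i}^2$ follows (1) exactly.

Part (c) is proved in Appendix A. ∎

Thus the best worst-case guarantee of an informed controller is the least expected nominal energy of a schedule. By (c), the same benchmark applies up to a constant for ordinary Gaussian updates.

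## IV. Control Decisions under Arbitrary Costs

### A. Problem Formulation

In this section the envelope is steady, and the cost sequence is arbitrary and fixed in advance. Let $\tilde\varphi$ be the budget per slot. For $Z\ge0$, let $\mathrm{OPT}_Z$ be the infimum of $\mathbb E\mathcal R(A^*)/T$ over informed schedules $A^*$ such that
$$\sum_{t\in I}\big(\mathbb E\varphi_t(A_t^*)-\tilde\varphi\big)\le Z\quad\text{for every interval } I. \tag{3}$$
The benchmark therefore has the same budget rate and may overspend by $Z$ on any interval. By Lemma 1(b), no informed controller that obeys (3) can guarantee an average energy below $\mathrm{OPT}_Z$.

### B. Online Decision Making

Problem P3.2 of [1] values sending coordinate $i$ at $b_{t,i}^2$. We replace this by the energy accumulated in the current phase:
$$H_{t,i}:=\sum_{u=\tau_i(t)+1}^{t}b_{u,i}^2,\qquad H_t(A):=\sum_{i\in A}H_{t,i}.$$

> **Algorithm 1.** Fix $V>0$ and $\Phi_1=W\ge0$. In each slot $t$:
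>
> 1. Send a set $A_t\in\mathcal A_t$ that maximizes $VH_t(A)-\Phi_t\varphi_t(A)$.
> 2. Set $\Phi_{t+1}=\max\{0,\ \Phi_t+\varphi_t(A_t)-\tilde\varphi\}$.

For the cost $\beta_t+\gamma_t|A|$, step 1 takes $O(d)$ time. The client selects the coordinates with $VH_{t,i}>\Phi_t\gamma_t$ and sends them if their total surplus exceeds $\Phi_t\beta_t$.

### C. Analysis

Let $x=2^{-1/3}$, $c_1=x^{-2}-1\approx0.587$ and $c_2=(1-x)^{-2}\approx23.5$. Then $c_2/(1-c_1)=\rho$. The next lemma bounds future energy by energy that has already been recorded. Its proof is in Appendix A.

**Lemma 2.** Under a steady envelope, for every controller, every $i$ and $0\le s<s+\ell\le T$,
$$\sum_{t=s+1}^{s+\ell}\mathbb E b_{t,i}^2\le c_1\,\mathbb EH_{s,i}+c_2\sum_{t=s+1}^{s+\ell}R_i(s,t),$$
where $H_{0,i}=0$.

**Theorem 1.** Suppose that Assumption 1 holds with a steady envelope, and that $\tilde\varphi$ and all costs lie in $[0,\sqrt{2B}]$. For any $Z\ge0$, put $\Delta=B+Z\tilde\varphi+(W^2+Z^2)/(2T)$. Algorithm 1 satisfies
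$$\frac{\mathbb E\mathcal E}{T}\le\rho\,\mathrm{OPT}_Z+\frac{3\Delta}{2V}, \tag{4}$$
$$\frac1T\sum_t\mathbb E\varphi_t(A_t)-\tilde\varphi\le\frac{Z-W}{T}+\sqrt{\frac{81V\,\mathrm{OPT}_Z+2\Delta}{T}}. \tag{5}$$

*Proof.* Draw a schedule $A^*$ satisfying (3), independently of the run of the algorithm. Let $\bar\varphi_t=\mathbb E\varphi_t(A_t^*)$. Condition on $A^*$ and apply Lemma 2 to the algorithm on every phase of $A^*$. Summing and averaging gives
$$\mathbb E\mathcal E\le c_1\,\mathbb E\sum_tH_t(A_t^*)+c_2\,\mathbb E\mathcal R(A^*).$$
Each $b_{t,i}^2$ occurs at most once in $\sum_tH_t(A_t)$, so this sum is at most $\mathcal E$. The choice of $A_t$ therefore gives
$$\mathbb E\sum_tH_t(A^*_t)\le\mathbb E\mathcal E+\frac{\mathbb EX}{V},\qquad X:=\sum_t\Phi_t\big(\bar\varphi_t-\varphi_t(A_t)\big).$$

We bound $X$ on each sample path. Squaring the queue update and summing yields
$$\sum_t\Phi_t\big(\varphi_t(A_t)-\tilde\varphi\big)\ge\tfrac12\Phi_{T+1}^2-\tfrac12W^2-BT.$$
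Let $n(y)$ be the number of maximal intervals in $\{t\le T:\Phi_t>y\}$. Each such interval ends with a downcrossing of $y$, or it ends at $T$ with $\Phi_{T+1}>y$. The queue falls by at most $\tilde\varphi$ per slot. Hence (3) implies
$$\sum_t\Phi_t(\bar\varphi_t-\tilde\varphi)\le Z\int_0^\infty n(y)\,dy\le Z(\tilde\varphi T+\Phi_{T+1}).$$
It follows that $X\le T\Delta-\frac12(\Phi_{T+1}-Z)^2$.

Combining these bounds and taking the infimum over $A^*$,
$$(1-c_1)\mathbb E\mathcal E+\frac{c_1}{2V}\mathbb E(\Phi_{T+1}-Z)^2\le c_2T\,\mathrm{OPT}_Z+\frac{c_1T\Delta}{V}.$$
The first term gives (4), since $c_1/(1-c_1)<3/2$. The second gives (5), since $2c_2/c_1<81$ and $\sum_t(\varphi_t(A_t)-\tilde\varphi)\le\Phi_{T+1}-W$. ∎

The factor $\rho$ cannot be improved, even for one coordinate with known constant updates.

**Theorem 2.** Let $d=1$ and $z_t\equiv1$, with $m=1$ and $\sigma=0$. For every $\rho'\in(0,\rho)$ there are constants $B,\tilde\varphi,Z,C$ with the following property. For every $T$ and every deterministic online controller, some cost sequence in $[0,\sqrt{2B}]$ gives
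$$\frac1T\sum_te_t^2+\Big(\frac1T\sum_t\varphi_t(A_t)-\tilde\varphi\Big)\ge\rho'\,\mathrm{OPT}_Z-\frac CT .$$
Here $\mathrm{OPT}_Z\ge1$, so no factor below $\rho$ is compatible with vanishing additive error and vanishing constraint violation.

*Proof.* Choose $\chi\in(2,3)$ so close to $3$ that $y=2^{-1/\chi}$ satisfies
$$\rho_\chi:=\frac{1-y^3}{(1-y)^3}>\rho'.$$
This is possible because the expression equals $\rho$ at $\chi=3$. Let $U$ be large. Set $\tilde\varphi=U/4$, $a_{\max}=\lceil U^{2/(3-\chi)}\rceil$ and $Q(a)=\sum_{j\le a}j^2$.

We construct the costs and a comparison schedule in rounds. Sending in the $j$-th slot of a round costs $Uj^\chi$. This continues until the controller sends or $j=a_{\max}$. Let $a$ be the number of these priced slots, and let $P$ be the amount that the schedule, defined below, spends in them. The round ends with $n=\lfloor P/\tilde\varphi\rfloor+1$ free slots, and the schedule sends in all of them.

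The budget of the round satisfies $P\le\tilde\varphi(a+n)\le P+Ua/2$. Let $P'$ be the controller's spending, and let $S$ be its sum of $e_t^2+\varphi_t(A_t)-\tilde\varphi$ over the round. Then
$$S\ge Q(a-1)+P'-P-Ua/2 .$$

*Case 1: $Ua^\chi\ge600a^3$.* Then $a<a_{\max}$, so $P'=Ua^\chi$. The schedule skips all priced slots, so $P=0$ and its nominal energy is $Q(a+1)\le5a^3$. We have $S\ge Ua^\chi/2\ge300a^3>5\rho a^3$.

*Case 2: $Ua^\chi<600a^3$.* Then $a>U/600$. The schedule sends in those slots $\lfloor ay^k\rfloor$, $k\ge1$, that are positive. Thus $P\le Ua^\chi\sum_{k\ge1}2^{-k}=Ua^\chi$, and $n\le2400a^3/U+1$. Its nominal energy is at most
$$\sum_{k\ge0}\frac{\big(ay^k(1-y)\big)^3}{3}+O(a^2)+n=(1+o(1))\frac{a^3}{3\rho_\chi},$$
uniformly as $U\to\infty$. If the controller sent, then $P'\ge P$. Otherwise $a=a_{\max}$ and $P\le a^3/U$. Also $Ua/2\le300a^2$. Hence $S\ge(1-o(1))a^3/3$.

Fix $U$ so large that in both cases $S$ is at least $\rho'$ times the schedule's nominal energy. The schedule respects the budget of every complete round, so (3) holds with $Z=2Ua_{\max}^\chi$. Costs and round lengths are bounded. A final incomplete round, in which the schedule stays silent, therefore changes both sides by $O(1)$. Since the controller is deterministic, the resulting cost sequence can be fixed in advance. ∎

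Replacing $b_{t,i}^2$ by $H_{t,i}$ is essential to Theorem 1.

**Proposition 1.** For every $d\ge2$ there is an instance with constant costs and $\mathrm{OPT}_1\le32$ on which the rule P3.2 of [1] has $\liminf_T\mathcal E/T\ge(d-1)/6$, for every $V\ge1$ and $W\ge0$.

*Proof.* Let $\varphi_t(A)=|A|$, $\tilde\varphi=1/2$ and $\mathbf z_t\equiv(1,\delta,\dots,\delta)$, with $\delta=d^{-3/2}$. A schedule can use the even slots alternately for coordinate 1 and for the other coordinates in rotation. Its energy per slot is at most $16+d(4d\delta)^2=32$.

P3.2 sends $i$ if $Vb_{t,i}^2>\Phi_t$ and holds it if $Vb_{t,i}^2<\Phi_t$. While $\Phi_t<V$, it sends coordinate 1 and the queue rises by at least $1/2$. The queue never falls by more than $1/2$, so eventually $\Phi_t\ge V-1/2\ge V/2$ for all $t$. From then on, each other coordinate grows linearly to at least $1/\sqrt2$ before being sent. Its long-run mean square is therefore at least $1/6$. ∎

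*Insights.* *1)* Bound (4) is independent of the queue length, which is the kind of guarantee left open in [1]. For fixed $Z,W$ and bounded $\mathrm{OPT}_Z$, taking $V=\sqrt T$ makes both the additive error and the constraint violation vanish. The algorithm uses neither $Z$ nor the envelope.

*2)* The proof uses no structure of $\varphi_t$ or $\mathcal A_t$. It covers headers, layer-wise packets, outages and hard bandwidth limits.

*3)* The result is informative even without varying costs. With a limit of $k$ entries per slot and zero costs, Algorithm 1 sends the $k$ entries with largest $H_{t,i}$, and
$$\frac{\mathbb E\mathcal E}{T}=O\Big(\frac{\|\mathbf m\|_{2/3}^2}{k^2}+\frac{\|\boldsymbol\sigma\|_1^2}{k}+\|\mathbf m\|^2+\|\boldsymbol\sigma\|^2\Big).$$
To see this, compare with i.i.d. random sets of size at most $k$ that contain $i$ with probability $\min\{1,\frac k2(m_i^{2/3}/\sum_jm_j^{2/3}+\sigma_i/\sum_j\sigma_j)\}$, where $0/0=0$. The ages are dominated by geometric variables, and $R_i(0,j)\le2m_i^2j^2+2\sigma_i^2j$. Up to constants, the result is never worse than the contraction bound $(d/k)^2\|\mathbf m\|^2+(d/k)\|\boldsymbol\sigma\|^2$ of [4], and it has no explicit dependence on $d$.

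## V. Control Decisions under Bursty Computation

### A. Problem Formulation

A steady envelope is pessimistic for a client that computes in bursts. We now allow any envelope and reveal $m_{t,i},\sigma_{t,i}$ in slot $t$. For a multiplier $\mu>0$, define
$$\mathcal G(A):=\mathcal R(A)+\mu\sum_t\varphi_t(A_t),\qquad \mathcal G^*:=\min_A\mathcal G(A),$$
where the minimum is taken with knowledge of all costs. Some restriction on the costs is now necessary.

**Proposition 2.** With arbitrary envelopes and costs, every online schedule, even a randomized one, has $\mathbb E\mathcal G(A)\ge(\sqrt T/4)\,\mathcal G^*$ on some instance.

*Proof.* Let $d=\mu=1$ and $m_{1,1}=1$, with the rest of the envelope zero. Sending in slot 1 costs $\sqrt T$. If the schedule sends there with probability at least $1/2$, make all later slots free. Then $\mathbb E\mathcal G\ge\sqrt T/2$ and $\mathcal G^*\le2$. Otherwise, let all later slots cost $T$. Then $\mathbb E\mathcal G\ge T/2$ and $\mathcal G^*\le1+\sqrt T$. ∎

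This example aligns a price change with a burst. Stationarity prevents such alignment, and we show that nothing more is needed.

**Assumption 2.** All sets are allowed, and $\varphi_t(A)=\gamma_t(h+|A|)$ for $A\ne\emptyset$, where the header length $h\ge1$ is an integer. The process $(\gamma_t)$ is nonnegative and strictly stationary. The envelope is independent of it.

Any real $h\ge0$ can be rounded up to a positive integer at the price of a factor two.

### B. Online Decision Making

Write $p_t=\mu\gamma_t$ and $R_0=\sum_iR_i$, and let
$$\hat H_{t,i}=\sum_{u=\tau_i(t)+1}^tR_i(\tau_i(t),u).$$

> **Algorithm 2.** In slot $t$, let $s$ be the last slot with a message, or $0$ if there is none. Send a message if at least one of the following holds:
>
> (i) $\sum_{u=s+1}^tR_0(s,u)\ge hp_t$;
>
> (ii) $(t-s)\max_iR_i(\tau_i(t),s)\ge p_t$;
>
> (iii) $s\ge1$ and $p_t\le p_s/2$.
>
> The message contains every $i$ with $\hat H_{t,i}\ge p_t$, together with the $\min\{h,d\}$ coordinates of largest $R_i(\tau_i(t),t)$.

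Trigger (i) responds to updates that arrived after the last message. Trigger (ii) responds to what that message left behind. Trigger (iii) responds to a falling price.

### C. Analysis

**Theorem 3.** There is an absolute constant $C$ such that, under Assumption 2, Algorithm 2 satisfies
$$\mathbb E\,\mathcal G(A)\le C\,\mathbb E\,\mathcal G^*$$
for all $T,d,h,\mu$, every envelope and every stationary price law.

We condition on the envelope from now on. For $a\le u\le t$, each $R=R_i$ satisfies
$$R(a,u)+R(u,t)\le R(a,t)\le\Big(\sqrt{R(a,u)}+\sqrt{R(u,t)}\Big)^2. \tag{6}$$
Indeed, run the map $y\mapsto((y+m)^2+\sigma^2)^{1/2}$ from slot $u$, starting from $\sqrt{R(a,u)}$ and from $0$. No step increases the difference of the two values or decreases the difference of their squares. By Minkowski's inequality, $R_0$ also satisfies (6).

For an interval $L=(a,b]$ of slots, write $R(L)=R(a,b)$ and define its *weight*
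$$w(L):=\max_{u\in L}\ (b-u+1)\,R(a,u).$$
Let $\mathcal G^*(R,p)$ be the offline optimum for a single item with nominal energy given by $R$ and price $p_t$ per transmission. The following lemma is the only place where stationarity is used.

**Lemma 3.** Let $R\ge0$ be deterministic and satisfy (6), and let $p\ge0$ be stationary. For each realization of $p$, choose disjoint intervals $L_j\subseteq[1,T]$, subintervals $K_j\subseteq L_j$ with $|K_j|\ge|L_j|/7$, and numbers
$$0\le y_j\le\min\Big\{w(L_j),\ \min_{t\in K_j}p_t\Big\}.$$
Then $\mathbb E\sum_jy_j\le C_0\,\mathbb E\,\mathcal G^*(R,p)$ for an absolute constant $C_0$.

The prices need to be high only on $K_j$. On a given realization, an informed schedule may use a cheap slot elsewhere in $L_j$. The lemma limits the average gain from doing so.

*Proof.* Call $L$ *$\lambda$-heavy* if $w(L)\ge\lambda$. Let $\nu(\lambda)$ be the largest number of disjoint $\lambda$-heavy intervals on which every price is at least $\lambda$.

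*Step 1: a lower bound on the optimum.* We claim that
$$\int_0^\infty\nu(\lambda)\,d\lambda\le8\,\mathcal G^*(R,p). \tag{7}$$
Fix an optimal schedule. A transmission in slot $t$ lies in at most one of the counted intervals, and only when $\lambda\le p_t$. Intervals containing a transmission thus contribute at most the schedule's spending.

Every other interval lies in a phase $(a,b]$. Split this phase into the blocks
$$D_k=\{t\in(a,b]:\ 2^k\le b-t+1<2^{k+1}\},\qquad k\ge0. \tag{8}$$
For nonempty $D_k$, put $Q_k=2^{k+1}R(a,b+1-2^k)$. Consider disjoint $\lambda$-heavy intervals $(a',b']$ whose weight is attained at some $u\in D_k$. Their values $R(a',u)$ sum to at most $R(a,b+1-2^k)$ by (6), and their values $b'-u+1$ sum to at most $2^{k+1}$. By Cauchy–Schwarz there are at most $\lfloor\sqrt{Q_k/\lambda}\rfloor$ of them. This integrates to at most $2Q_k$.

The slots with $2^{k-1}<b-t+1\le2^k$ contribute at least $Q_k/4$ to the energy of the phase. These sets of slots are disjoint for different $k$, which proves (7).

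*Step 2: a deterministic family.* Fix $\lambda>0$. Scan the $\lambda$-heavy intervals from shortest to longest, keeping each one that is disjoint from those already kept. The resulting family $\mathcal J$ does not depend on $p$.

If $y_j\ge\lambda$, then $L_j$ meets some $J\in\mathcal J$ with $|J|\le|L_j|$, so it contains the first or last slot of $J$. Assign $j$ to that endpoint. Each endpoint receives at most one index.

*Step 3: the maximal inequality.* Fix $J\in\mathcal J$ and put $\ell=\lceil|J|/14\rceil$. Let $Y_t$ indicate that all prices in $[t,t+\ell)$ are at least $\lambda$, and let $\pi_J=\mathbb EY_t$. If $j$ is assigned to an endpoint of $J$, then
$$\sum_{t\in L_j}Y_t\ge|K_j|-\ell+1\ge|L_j|/14 .$$
The maximal ergodic inequality [17] states that a nonnegative stationary sequence satisfies $\Pr(\sup_n\frac1n\sum_{t=1}^nY_t\ge\epsilon)\le\mathbb EY_1/\epsilon$. Extend $p$ to a two-sided stationary sequence, split $L_j$ at the endpoint, and apply the inequality in both directions. The endpoint receives an index with probability at most $28\pi_J$. Hence
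$$\mathbb E\,\#\{j:y_j\ge\lambda\}\le56\sum_{J\in\mathcal J}\pi_J .$$

*Step 4: a short heavy interval inside $J$.* Write $J=(a,b]$, with its weight attained at $u$. Let $k=\lceil\ell/2\rceil\ge|J|/28$. Split $(a,u]$ into at most 28 pieces of length at most $k$. By (6), one piece $(a',u']$ has $R(a',u')\ge R(a,u)/28^2$.

The interval $J'=(a',\min\{u'+k-1,b\}]$ lies in $J$, has length at most $\ell$, and has weight at least $\lambda/28^3$. By stationarity, all its prices are at least $\lambda$ with probability at least $\pi_J$. The intervals $J'$ are disjoint, so
$$\sum_{J\in\mathcal J}\pi_J\le\mathbb E\,\nu(\lambda/28^3).$$
Integrating over $\lambda$ and applying (7) proves the lemma with $C_0=8\cdot56\cdot28^3$. ∎

Appendix B derives Theorem 3 from Lemma 3.

*Insights.* *1)* The theorem covers fading of any coherence time, periodic prices with a uniformly random phase, non-ergodic prices and prices with infinite mean.

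*2)* Algorithm 2 is a schedule, so Lemma 1(a) transfers its guarantee to the actual residual. Suppose an informed schedule has expected nominal energy $\bar{\mathcal R}>0$ and expected spending at most $\tilde\varphi T$. With $\mu=\bar{\mathcal R}/(\tilde\varphi T)$, Algorithm 2 has expected energy at most $2C\bar{\mathcal R}$ and expected spending at most $2C\tilde\varphi T$.

*3)* When $m\equiv0$, the problem is joint replenishment with identical item prices and linear delay costs, where a request also pays for its arrival slot. The case $d=1$ is TCP acknowledgment. Theorem 3 thus applies to both problems under stationary prices.

## VI. Conclusion

We have studied the value of a cost forecast for error-feedback sparsification. With a steady envelope, its worst-case value against deterministic online controllers is exactly the factor $(2^{1/3}-1)^{-3}$. A small change to the FlexFL controller attains this factor. With bursty updates, the value remains bounded when prices are stationary, and it is unbounded in general.

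Some questions remain. Theorem 2 does not cover randomized controllers. Theorem 3 uses the envelope and a fixed header length, allows a constant factor of extra budget, and has a large constant that we have not optimized. We have also treated one sender at a time, leaving the joint control of uplink and downlink open.

## Appendix A: Proofs of Lemma 2 and Lemma 1(c)

Drop the index $i$, and assume $(m,\sigma)\ne(0,0)$. Let $\theta(y)=((y+m)^2+\sigma^2)^{1/2}$, and let $r_j=\theta^j(0)$ be its $j$-th iterate at zero, so that $R(s,s+j)=r_j^2$. On $[0,\infty)$ the map $\theta$ is increasing and 1-Lipschitz, with $\theta(y)\ge y+m$. Hence $(r_j)$ is strictly increasing and concave, with increments at least $m$. By induction, $r_j\le mj+\sigma\sqrt j$.

**Proof of Lemma 2.** Let $y=\operatorname{rms}(e_s)$ and $\Lambda=\sqrt{\ell(\ell+1)}$. Put
$$\kappa=r_{\ell+1}-r_\ell\ge m,\qquad c=r_\ell-\kappa\ell\ge0,\qquad \omega=\kappa\Lambda,\qquad \xi=(y-c)_+ .$$
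By concavity, $r_j\le\kappa j+c$ for all $j$, and $r_j\ge jr_\ell/\ell$ for $j\le\ell$. Since $\sum_{j\le\ell}j^2\ge\Lambda^3/3$,
$$\sum_{j=1}^\ell r_j^2\ge\frac{\Lambda(\omega+c)^2}{3}. \tag{9}$$

We first look forward from slot $s$. Sending can only reduce a residual, so (2) gives $\operatorname{rms}(b_{s+j})\le\theta^j(y)$. From $j$ to $j+1$, the difference $\theta^j(y)^2-r_j^2$ increases by $2m(\theta^j(y)-r_j)\le2my$. Therefore
$$\sum_{j=1}^\ell\big(\mathbb Eb_{s+j}^2-r_j^2\big)\le\ell y^2+my\Lambda^2\le\Lambda(y^2+y\omega). \tag{10}$$

We next look backward. For $0\le j\le s$, let $Y_j=e_{s-j}$ if the coordinate is not sent in $(s-j,s]$, and let $Y_j=0$ otherwise. Then $\sum_jY_j^2\le H_s$. The difference $e_s-Y_j$ is the residual obtained by starting from zero after slot $s-j$, with the same updates and the same sending slots. The argument for (2) gives $\operatorname{rms}(e_s-Y_j)\le r_j$, so $\operatorname{rms}(Y_j)\ge y-r_j$. In particular $y\le r_s$, because $Y_s=0$. Thus
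$$\mathbb EH_s\ge\sum_{j\ge0}(y-r_j)_+^2\ge\int_0^\infty(\xi-\kappa u)_+^2\,du=\frac{\Lambda\xi^3}{3\omega}. \tag{11}$$

By (9)–(11) and $y\le\xi+c$, it suffices to prove
$$\xi^2+\xi\omega+2\xi c+c^2+c\omega\le\frac{c_1\xi^3}{3\omega}+\frac{c_2-1}{3}(\omega+c)^2. \tag{12}$$
We use $c_1>7/12$ and $(c_2-1)/3>7$.

Suppose $\xi\le6\omega+3c$. Convexity gives $(\xi+\omega)^3\le\xi^3/x^2+\omega^3/(1-x)^2$, which rearranges to
$$\xi^2+\xi\omega\le\frac{c_1\xi^3}{3\omega}+\frac{c_2-1}{3}\,\omega^2 .$$
Also $2\xi c+c^2+c\omega\le13\omega c+7c^2\le7(2\omega c+c^2)$. Adding the two bounds gives (12).

Suppose instead $\xi>6\omega+3c$. Then
$$\frac{c_1\xi^3}{3\omega}\ge\frac76\xi^2+\frac{7\xi^2c}{12\omega}\ge\xi^2+\xi\omega+2\xi c,$$
and $c^2+c\omega\le(\omega+c)^2$. Again (12) follows. ∎

**Proof of Lemma 1(c).** The case $\sigma=0$ is immediate. Otherwise, condition on the history at the start of a phase. The phase length $N$ is a bounded stopping time. In its $j$-th slot the entry equals $S_j=mj+M_j$, where $M$ is a centered Gaussian random walk. Let $u_j=\Pr(N\ge j)$ and $k=\lceil j/2\rceil$.

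The event $\{N\ge k\}$ is determined after $k-1$ steps. Given that history, $S_j$ is Gaussian with variance at least $\sigma^2j/2$. So $|S_j|\le\sigma\sqrt j/10$ has conditional probability at most $1/8$. Using $\sum_jju_{\lceil j/2\rceil}\le4\sum_jju_j$, we obtain
$$\mathbb E\sum_{j\le N}S_j^2\ge\frac{\sigma^2}{100}\sum_jj\Big(u_j-\frac{u_{\lceil j/2\rceil}}8\Big)\ge\frac{\sigma^2}{400}\,\mathbb EN^2 .$$
The Burkholder–Rosenthal inequality [18] gives $\mathbb E\max_{j\le N}M_j^4=O(\sigma^4\mathbb EN^2)$. By Cauchy–Schwarz, $\mathbb E\sum_{j\le N}M_j^2=O(\sigma^2\mathbb EN^2)$. Finally, $r_j^2\le4S_j^2+4M_j^2+2\sigma^2j$. Summing over slots, phases and coordinates proves the claim. ∎

## Appendix B: Proof of Theorem 3

Ignoring header costs, or ignoring per-entry costs and sending every coordinate in each message, shows respectively that
$$\sum_i\mathcal G^*(R_i,p)\le\mathcal G^*,\qquad\mathcal G^*(R_0,hp)\le\mathcal G^*. \tag{13}$$
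Every schedule also has nominal energy at least $\sum_tR_0(t-1,t)$.

For a phase $(a,b]$ with blocks (8), inequality (6) and Young's convolution inequality give
$$\sum_{t\in(a,b]}R(a,t)\le\sum_k2^k\Big(\sum_{j\ge k}\sqrt{R(D_j)}\Big)^2\le12\sum_j2^jR(D_j). \tag{14}$$
For $j\le2$ we have $2^jR(D_j)\le16\sum_{t\in D_j}R(t-1,t)$. These terms total $O(\mathcal G^*)$ in each use of (14) below.

For $j\ge3$ with $D_j\neq\emptyset$, put
$$L_j=D_j\cup D_{j-1}\cup D_{j-2},\qquad K_j=D_{j-2}.$$
Then $|K_j|\ge|L_j|/7$, $b\notin K_j$, and $w(L_j)\ge2^{j-1}R(D_j)$. Grouping by $j\bmod3$ splits the intervals $L_j$ of all phases into three disjoint families.

*1) Energy of recent updates.* Let $s(t)$ be the last message slot before $t$, or $0$. Call the maximal intervals on which $s(t)$ is constant *gaps*, and let $\mathcal R_0=\sum_tR_0(s(t),t)$.

Apply (14) to $R_0$ on each gap. Trigger (i) fails throughout $K_j$, so $hp_t>2^{j-1}R_0(D_j)$ there. Lemma 3 for $(R_0,hp)$ and (13) give $\mathbb E\mathcal R_0=O(\mathbb E\mathcal G^*)$.

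*2) Total energy.* Apply (14) to a phase $(a,b]$ of coordinate $i$, and fix $j\ge3$. Let $s_0=s(\min K_j)$. Split $D_j$ into $D'=D_j\cap(a,s_0]$ and $D''=D_j\setminus D'$. By (6), $R_i(D_j)\le2R_i(D')+2R_i(D'')$.

If $D''\neq\emptyset$, no message is sent in $D''\cup D_{j-1}$. Hence
$$2^{j-1}R_i(D'')\le\sum_{t\in D_{j-1}}R_i(s(t),t).$$
Over all blocks, phases and coordinates, these terms total at most $\mathcal R_0$.

If $D'\ne\emptyset$, we claim that
$$2^{j-1}R_i(D')\le3p_t\qquad\text{for all }t\in K_j. \tag{15}$$
If a message is sent at $t$, it omits $i$, so $p_t>\hat H_{t,i}\ge2^{j-1}R_i(D')$. Otherwise, let $s=s(t)$ and $u=\max D'$, so that $a<u\le s$. The message at $s$ omitted $i$, and triggers (ii) and (iii) fail at $t$. Therefore
$$(s-u+1)R_i(D')\le\hat H_{s,i}<p_s<2p_t,\qquad (t-s)R_i(D')<p_t.$$
Adding these inequalities and using $t-u+1\ge2^{j-1}$ proves (15).

Apply Lemma 3 to $(R_i,p)$ with $y_j=2^{j-1}R_i(D')/3$, and sum over $i$. With (13), (14) and part 1, this gives $\mathbb E\mathcal R(A)=O(\mathbb E\mathcal G^*)$.

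*3) Spending.* An entry sent because $\hat H_{t,i}\ge p_t$ costs at most the energy of the phase it ends. Each message has at most $h$ other entries. Hence
$$\mu\sum_t\varphi_t(A_t)\le\mathcal R(A)+2\Pi,\qquad\Pi:=\sum_{t:A_t\ne\emptyset}hp_t .$$
Messages satisfying (i) contribute at most $\mathcal R_0$ to $\Pi$. Messages satisfying (iii) contribute at most $\Pi/2$. It remains to bound the contribution of messages satisfying (ii).

Consider such a message, ending the gap $(s,t]$. Put $n=t-s$ and $M=\max_iR_i(\tau_i(t),s)$, so that $hp_t\le hnM$. We may assume $M>0$. Then the message at $s$ omitted a coordinate of nominal value $M$, so it included $h$ coordinates $i$ with $R_i(\tau_i(s),s)\ge M$. Charge $nM$ to the phase ending at $s$ of each of these coordinates. Every phase is charged at most once.

Let $(a,s]$ be a charged phase of $i$, and put $a'=\max\{a,s-n\}$. If $n=1$ or $R_i(a,a')\ge M/4$, the energy of this phase is at least $nM/4$. Such charges total at most $4\mathcal R(A)$.

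In the remaining case, $n\ge2$ and (6) gives $R_i(a',s)\ge M/4$. Set
$$L=(a',t],\qquad K=[\,s+\lceil n/2\rceil,\ t-1\,].$$
Then $w(L)\ge nM/4$ and $|K|=\lfloor n/2\rfloor\ge|L|/6$. Trigger (ii) fails on $K$, so every price there exceeds $nM/2$. The interval $L$ lies within the charged phase and the next phase of $i$. Splitting by the parity of the phase therefore gives two disjoint families. By Lemma 3 with $y=nM/4$, and by (13), these charges have expected total $O(\mathbb E\mathcal G^*)$.

Thus $\mathbb E\Pi=O(\mathbb E\mathcal G^*)$. Together with part 2, this proves the theorem. ∎
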